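# Peer-to-peer Online Collaborative Filtering Converges without Bounded Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a peer-to-peer recommender system every user trains a private vector and a local copy of a common model, and the copies are reconciled by gossip. The known convergence theorem for this algorithm requires bounded and Lipschitz gradients and a compact level set. Matrix factorization satisfies none of these conditions, and its parameters can escape to infinity. In this paper we prove a convergence theorem that covers this case. For learning rates $O(n^{-a})$ with $a>2/3$, the users reach consensus, the loss converges and its gradient tends to zero, whether or not the parameters stay bounded. This holds with high probability for small rates, and almost surely for the factor model without biases. The communication may depend on the data. We also show that the exponent is sharp: for $1/2<a<2/3$ the gradient can be almost surely unbounded, already for a model of rank one.

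**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Matrix factorization, Stochastic approximation, Gossip, Unbounded iterates

## 1. INTRODUCTION

Recommender systems can be trained without collecting the ratings in one place. In the algorithm of Bán, Kocsis and Pálovics [1], the ratings and the latent vector of a user never leave her device. She updates them, together with her copy of the item vectors, by stochastic gradient descent (SGD), and passes some item vectors to her peers.

The main result of [1], its Theorem 2, is that the model approaches the set of stationary points of the expected loss. It assumes that the gradients are Lipschitz in the common parameters, that the common gradient has a uniformly bounded second moment, and that the stationary points lie in a compact level set. These assumptions fail for matrix factorization. The authors note that the gradient conditions hold along bounded trajectories, that boundedness is not guaranteed, and that a projection is needed otherwise. They also require the communication matrices to be doubly stochastic in expectation. This is generally false when users send the items that they rate.

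In this paper we analyze the same algorithm, with no projection, clipping or regularization. We obtain the following results.

- For losses with Lipschitz gradients, the moment bound, the compactness and the double stochasticity can all be dropped (Theorem 1).
- Our main result allows the gradient noise to grow linearly, and the Lipschitz constant quadratically, with the parameters. For learning rates $O(n^{-a})$, $a>2/3$, with high probability the loss converges and the gradient vanishes at every user. For analytic losses the parameters either converge to a single stationary point or tend to infinity (Theorem 2).
- This applies to matrix factorization with any rank, any pattern of observed entries and any bounded ratings. Under an additional condition on the model or on the protocol, the probability is one (Theorem 3).
- The exponent $2/3$ cannot be lowered. Nor can the vanishing gradient be replaced by a vanishing distance from the stationary set, since that distance can tend to infinity (Theorem 4).

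To our knowledge, the conclusions about unbounded trajectories are new even for centralized SGD.

Section 2 reviews earlier work. The general theorems are proved in Section 3 and applied to factor models in Section 4. Section 5 contains the lower bound, and Section 6 lists open questions.

## 2. RELATED RESEARCH

The analysis in [1] builds on [4, 5]. The closest result on communication is due to Morral, Bianchi and Fort [17]. They allow row-stochastic matrices that depend on the observations and identify the resulting drift, which is the idea behind our Assumption 1. However, they assume that the iterates are almost surely bounded. Convergence of distributed SGD to local minima, which we do not address, is studied in [23]. Decentralized methods can diverge when the gradients are not Lipschitz [12], and recent guarantees under relaxed smoothness use a normalized update [16].

For centralized SGD with a globally Lipschitz gradient, boundedness of the iterates is not needed [3, 14]. Our Theorem 1 combines these arguments with a consensus estimate. For locally smooth losses, Patel, Zhang and Tian [20] show that the iterates become stationary or diverge. To control the loss on divergent trajectories, they bound the product of the local Lipschitz constant and the noise moment by $C(1+F+|\nabla F|^2)$, where $F$ is the expected loss. This bound already fails for $(xy-r)^2$ with a noisy rating $r$, along the curve $xy=\mathbb Er$. Noise that grows with the iterates is treated in [9] by adding an anchor to SGD. Nguegnang et al. [19] prove almost sure convergence for linear networks, using a regularizer to obtain boundedness. Recovery results such as [13] need an incoherent low-rank matrix and a good initialization. Dereich and Kassing [7] prove convergence to a single point for analytic losses and $a>2/3$, on the event that the iterates are bounded. We treat the complementary event as well.

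Several of our tools are borrowed. We compare the iterates with the gradient flow as in [2], and use time windows with the Łojasiewicz inequality in the spirit of [7, 21]. Weak convexity of composite losses is exploited in [6]. The energy inequality in Lemma 2 is the known regularizing estimate for semiconvex gradient flows [18]. Our lower bound uses the balancedness identities of [8] and extends a $2\times2$ example in [10] whose infimum is not attained. The main additional step is Lemma 3, which applies the regularizing estimate on a sequence of shrinking time scales.

## 3. CONVERGENCE

In this section we work in the general framework of [1]. A model is a vector $z=(\theta,\varphi)$, with a common part $\theta$ and private parts $\varphi=(\varphi^1,\dots,\varphi^N)$. The loss $f^u(z,x)$ of user $u$ on data $x$ depends on $z$ only through $\theta$ and $\varphi^u$. It is non-negative and continuously differentiable in $z$. We assume that
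$$F(z)=\mathbb E\sum_{u=1}^Nf^u(z,X)$$
is finite, and write $\mathcal L=\{\nabla F=0\}$.

User $u$ holds a copy $\theta_n^u$ of the common part, and we put $z_n^u=(\theta_n^u,\varphi_n)$. The initial values are deterministic and all copies start from the same $\theta_0$. The local step is
$$\tilde\theta_n^u=\theta_{n-1}^u-\gamma_n\nabla_\theta f^u(z_{n-1}^u,X_n),\qquad \varphi_n^u=\varphi_{n-1}^u-\gamma_n\nabla_{\varphi^u}f^u(z_{n-1}^u,X_n).\tag{1}$$
Each coordinate $j$ is then mixed by a non-negative row-stochastic matrix:
$$\theta_{n,j}^u=\sum_vW_{n,j}(u,v)\,\tilde\theta_{n,j}^v.\tag{2}$$
A coordinate that is not sent has $W_{n,j}=I$.

**ASSUMPTION 1.** *The pairs $(X_n,(W_{n,j})_j)$ are i.i.d., and the following hold for every $j$.*

- *For some $k$, the product $W_{k,j}\cdots W_{1,j}$ has a positive column with positive probability. In particular, $\mathbb EW_{1,j}$ has a unique stationary distribution $\pi_j$.*
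- *There is $\alpha_j\in(0,1]$ such that, for all $z$,*
$$\mathbb E\sum_u(\pi_j^TW_{1,j})_u\,\partial_{\theta_j}f^u(z,X_1)=\alpha_j\,\partial_{\theta_j}F(z).\tag{3}$$

The first condition is necessary for gossip alone to reach consensus from arbitrary values. The second says that the protocol does not reweight the data.

Both follow from Assumption 1 of [1] when the matrices are independent of the data, as is needed for the martingale step there. Indeed, the spectral condition of [1] forces the rows of the product to approach each other, which yields a positive column. Column-stochasticity in expectation gives a uniform $\pi_j$ and $\alpha_j=1/N$.

**ASSUMPTION 2.** *The learning rates are $\gamma_n=c\bar\gamma_n$ with $c\in(0,1]$. The sequence $\bar\gamma_n>0$ is non-increasing, $\sum\bar\gamma_n=\infty$, $\sum\bar\gamma_n^2<\infty$ and $\bar\gamma_n/\bar\gamma_{n+1}\to1$.*

This is the condition of [1] with its scale made explicit. Let $\mathcal F_n$ be the history up to time $n$. The *consensus model* $z_n$ has private part $\varphi_n$ and common coordinates $\sum_u\pi_j(u)\theta^u_{n,j}$. We write
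$$g_n=\gamma_{n+1},\qquad t_n=\sum_{k=1}^n\gamma_k,\qquad s_n=1+|z_n|,$$
$$\Delta_n=\max_{j,u,v}|\theta_{n,j}^u-\theta_{n,j}^v|,\qquad G_n=\max_u|\nabla f^u(z_{n-1}^u,X_n)|.$$
We call a run *convergent* if there is a finite $F_\infty$ such that, for every user $u$,
$$z_n^u-z_n\to0,\qquad F(z_n^u)\to F_\infty,\qquad\nabla F(z_n^u)\to0.$$
If $\{F\le M\}$ is compact for some $M>F_\infty$, a convergent run approaches $\mathcal L$, as in [1].

In the proofs of this section we use the coordinates $\theta_j/\sqrt{\alpha_j}$. In these, the step (1) in coordinate $j$ is multiplied by $1/\alpha_j$. Our assumptions on the losses and our conclusions change only by constants. The letter $C$ denotes positive constants that do not depend on time indices or on $c$.

We use three standard facts.

- *Robbins–Siegmund* [22]. If $V_n,a_n,b_n\ge0$ are adapted, $\mathbb E[V_{n+1}|\mathcal F_n]\le V_n-a_n+b_n$ and $\sum b_n<\infty$, then almost surely $V_n$ converges and $\sum a_n<\infty$.
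- *Burkholder* [11]. A martingale $M_n=\sum_{k\le n}d_k$ satisfies $\|\max_n|M_n|\|_p\le C_p\|(\sum d_k^2)^{1/2}\|_p$ for $p>1$.
- *Lévy*. For an event $E$ determined by the run, $\mathbb P(E|\mathcal F_n)\to\mathbb 1_E$ almost surely.

### 3.1 Consensus and Lipschitz gradients

Let $\tau(P)=\frac12\max_{u,v}\sum_w|P(u,w)-P(v,w)|$ be the Dobrushin coefficient of a stochastic matrix. Put
$$\tau_{k,n}=\max_j\tau(W_{n,j}\cdots W_{k+1,j}),\qquad\rho_{k,n}=(n-k+2)\frac{\gamma_k}{g_n}\tau_{k,n},\qquad Y_{m,n}=\sum_{k=m}^n\rho_{k,n},$$
with $\tau_{n,n}=1$ and $\gamma_0=\gamma_1$. Note that $\tau_{k,n}$ is independent of $\mathcal F_k$. We use the next lemma under Assumption 3 or 4 below, either of which justifies differentiation under the expectation.

**LEMMA 1.** *Let Assumptions 1 and 2 hold. For each $p\ge1$ there are $C_p$ and $q_p<1$ such that $\|\tau_{k,n}\|_p\le\|\rho_{k,n}\|_p\le C_pq_p^{n-k}$. For $m\le n$,*
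$$\Delta_n\le\tau_{m,n}\Delta_m+C\sum_{k=m+1}^n\tau_{k,n}\gamma_kG_k.\tag{4}$$
*Moreover $|z_{n+1}-z_n|\le C(\Delta_n+g_nG_{n+1})$, and*
$$z_{n+1}=z_n-g_n(\nabla F(z_n)+\xi_n)+\varepsilon_{n+1},\tag{5}$$
*where $\varepsilon_{n+1}=z_{n+1}-\mathbb E[z_{n+1}|\mathcal F_n]$ and*
$$|\xi_n|\le C\max_u\mathbb E\big[|\nabla f^u(z_n^u,X_{n+1})-\nabla f^u(z_n,X_{n+1})|\,\big|\,\mathcal F_n\big].$$

**PROOF.** The coefficient $\tau$ is at most one and submultiplicative, and it is less than one for a matrix with a positive column. Splitting the product into independent blocks gives $\mathbb E\tau_{k,n}^p\le\mathbb E\tau_{k,n}\le Cq^{n-k}$ for some $q<1$. By Assumption 2, $\gamma_k/g_n\le C_\epsilon e^{\epsilon(n-k)}$ for every $\epsilon>0$. This proves the moment bound.

Multiplication by $P$ shrinks the range of the entries of a vector by the factor $\tau(P)$. Unrolling (1) and (2), and using $\tau_{k-1,n}\le\tau_{k,n}$, gives (4).

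Let $d$ be the vector of deviations of the copies of coordinate $j$ from $z_{n,j}$. The increment of $z_{n,j}$ is
$$\pi_j^TW_{n+1,j}\,d-\frac{g_n}{\alpha_j}\sum_u(\pi_j^TW_{n+1,j})_u\,\partial_{\theta_j}f^u(z_n^u,X_{n+1}).$$
The first term has conditional mean $\pi_j^Td=0$. If $z_n^u$ is replaced by $z_n$, the second has conditional mean $-g_n\partial_{\theta_j}F(z_n)$, by (3). The error of this replacement defines $\xi_n$. The same replacement in (1) handles the private coordinates. □

**ASSUMPTION 3.** *The gradients $\nabla f^u(\cdot,x)$ are Lipschitz, uniformly in $u$ and $x$.*

In [1] the Lipschitz condition is imposed only in $\theta$, but some condition in $\varphi$ is necessary. For the loss $\sqrt{1+\theta^2}+\varphi^4$, with $\gamma_n=1/n$ and $\varphi_0=2$, the iterates blow up.

**THEOREM 1.** *Under Assumptions 1, 2 and 3 the run is convergent almost surely.*

**PROOF.** A non-negative function with a $K$-Lipschitz gradient satisfies $|\nabla f|^2\le2Kf$. Hence $\mathbb EG_{n+1}^2\le CA_n$, where $A_n=\mathbb E[F(z_n)+\Delta_n^2]$. By (4), independence and the Cauchy–Schwarz inequality,
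$$\sum_{k\le n}\mathbb E\Delta_k^2\le C\sum_{k<n}g_k^2A_k.$$
Since $|\xi_n|\le C\Delta_n$, Taylor's formula and (5) give
$$\mathbb E[F(z_{n+1})|\mathcal F_n]\le F(z_n)-\tfrac12g_n|\nabla F(z_n)|^2+C\Delta_n^2+Cg_n^2\,\mathbb E[G_{n+1}^2|\mathcal F_n].$$
Thus $A_n\le C+C\sum_{k<n}g_k^2A_k$, and $A_n$ is bounded by Gronwall's inequality. It follows that $\sum\mathbb E\Delta_n^2$ and $\sum\mathbb E|\varepsilon_n|^2$ are finite. Therefore, almost surely, $\Delta_n\to0$ and the series $\sum\varepsilon_n$ and $\sum g_n\xi_n$ converge. By Robbins–Siegmund, $F(z_n)$ converges and $R_m=\sum_{n\ge m}g_n|\nabla F(z_n)|^2\to0$.

For large $m$, let $n$ be the first index with $t_n-t_m\ge1$. Some $i\in[m,n)$ has $|\nabla F(z_i)|^2\le R_m$, and (5) gives $|z_i-z_m|\le\sqrt{2R_m}+o(1)$. So $\nabla F(z_m)\to0$. Assumption 3 and $\Delta_n\to0$ transfer these limits to $z_n^u$. □

### 3.2 Growing gradients

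We now replace Assumption 3 by a condition that factor models satisfy.

**ASSUMPTION 4.** *For every $M$ there is $K\ge1$ such that, whenever $F(z)\le M$, for all $u$ and $x$,*
$$|\nabla f^u(z,x)|\le K(1+|z|),\tag{6}$$
$$|\nabla f^u(y,x)-\nabla f^u(z,x)|\le K(1+|z|)^2|y-z|\quad\text{if }|y-z|\le1,\tag{7}$$
$$F(y)\ge F(z)+\langle\nabla F(z),y-z\rangle-\tfrac K2|y-z|^2\quad\text{for all }y.\tag{8}$$

We enlarge $K$ so that (6) and (7) also hold for $F$. The level set $S=\{F\le M\}$ may be unbounded.

The natural bound on $|z_n|^2$ is of order $t_n$. A one-step Taylor expansion then has an error of order $\gamma_n^2t_n^2$, which for $\gamma_n=n^{-a}$ is summable only if $a>3/4$. We use instead the smoothing effect of the gradient flow, which depends only on the lower curvature bound (8).

Let $\Phi_t$ be the flow of $\dot y=-\nabla F(y)$. Since $\frac d{dt}F=-|\dot y|^2$ and $F\ge0$, a trajectory from $z\in S$ exists for all $t\ge0$, stays in $S$, and satisfies $|\Phi_tz-z|\le\sqrt{Mt}$. Adding two instances of (8) gives
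$$\langle\nabla F(y)-\nabla F(z),y-z\rangle\ge-K|y-z|^2\qquad(y,z\in S).\tag{9}$$

**LEMMA 2.** *Let $z,v\in S$, $0<t\le1/(4K)$ and $y=\Phi_tz$. Then*
$$F(y)+\frac{|y-v|^2}{4t}+\frac t4|\nabla F(y)|^2\le F(v)+\frac{|z-v|^2}t,\tag{10}$$
$$|\nabla F(y)|^2\le e^{4Kt}|\nabla F(v)|^2+\frac{4|z-v|^2}{t^2}.\tag{11}$$

**PROOF.** Put $p(t)=\nabla F(\Phi_tz)$, which is locally Lipschitz in $t$. Applying (9) to two nearby points of the trajectory gives $\frac d{dt}|p|^2\le2K|p|^2$ almost everywhere. Let $\omega=e^{-Kt}$, $\lambda=(1-\omega)/K$ and
$$E(t)=\omega|y-v|^2+2\lambda(F(y)-F(v))+\lambda^2|p|^2.$$
By (8) at $y$,
$$E'\le2\omega\Big(F(y)-F(v)-\langle p,y-v\rangle-\tfrac K2|y-v|^2\Big)+2\lambda(\omega+K\lambda-1)|p|^2\le0.$$
Hence $E(t)\le|z-v|^2$. As $\omega\ge1/2$ and $t/2\le\lambda\le t$, division by $2\lambda$ gives (10).

Next, (8) at $v$ yields
$$E(t)\ge(2\omega-1)|y-v|^2+2\lambda\langle\nabla F(v),y-v\rangle+\lambda^2|p|^2\ge\lambda^2\Big(|p|^2-\frac{|\nabla F(v)|^2}{2\omega-1}\Big).$$
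Since $2\omega-1\ge1-2Kt\ge e^{-4Kt}$, we obtain (11). □

The next lemma is deterministic. It transfers these estimates to a sequence that follows the flow on every time scale.

**LEMMA 3.** *Let $h,\nu\in(0,1]$, $l<n$ and $z_l,\dots,z_n\in S$. Assume that $t_n-t_l\le1/(4K)$, $g_l\le h/4$, $s_n^2\le R/h$ and*
$$|z_j-\Phi_{t_j-t_i}z_i|^2\le\nu(t_j-t_i)\qquad(l\le i<j\le n).$$
*Let $v\in S$. Suppose that either $v=z_l$, or $t_n-t_l\ge1/(16K)$ and $|z_l-v|^2\le2\nu(t_n-t_l)$. Then, with $C$ depending only on $K$ and $R$,*
$$F(z_n)\le F(v)+C(\sqrt\nu+\nu/h),\qquad|\nabla F(z_n)|^2\le C(|\nabla F(v)|^2+\nu/h).$$

**PROOF.** We repeatedly halve the remaining time. Start from $i_0=l$ and write $r_j=t_n-t_{i_j}$. If $r_j\le h$, put $i_{j+1}=n$ and stop. Otherwise let $i_{j+1}$ be the first index with $t_{i_{j+1}}-t_{i_j}\ge r_j/2$. In that case $r_j/4\le r_{j+1}\le r_j/2$, because the steps are at most $h/4$.

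There are at most $2+\log_2(1/h)\le C/h$ intervals, and $\sum_{j\ge1}1/r_j\le8/h$, summing over their left endpoints. Each length $\ell_j=t_{i_{j+1}}-t_{i_j}$ is at least $r_j/2$.

Let $w_0=v$ and $w_{j+1}=\Phi_{\ell_j}z_{i_j}$. Then $|z_{i_j}-w_j|^2\le4\nu r_j$ whenever $i_j<n$, and Lemma 2 gives
$$F(w_{j+1})\le F(w_j)+8\nu,\qquad|\nabla F(w_{j+1})|^2\le e^{4K\ell_j}|\nabla F(w_j)|^2+64\nu/r_j.$$
For $j=0$ the last term can be omitted if $v=z_l$, and it is at most $C\nu$ otherwise. The final point $w$ therefore satisfies
$$F(w)\le F(v)+C\nu/h,\qquad|\nabla F(w)|^2\le C(|\nabla F(v)|^2+\nu/h).$$
The last interval has length at most $h$, so $|z_n-w|^2\le\nu h$. By (6) and (7) at $z_n$, we have $|F(z_n)-F(w)|\le C\sqrt\nu$ and $|\nabla F(z_n)-\nabla F(w)|^2\le C\nu/h$. □

For $B\ge1$, call a time $m$ *$B$-regular* if
$$F(z_m)\le B,\qquad s_m^2\le B(1+t_m),\qquad\Delta_m\le Bg_ms_m.$$

**THEOREM 2.** *Let Assumptions 1, 2 and 4 hold, and let $\bar\gamma_n=O(n^{-a})$ for some $a>2/3$. With probability at least $1-Cc^2$,*

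1. *the run is convergent;*
2. *$|z_n|^2=o(t_n)$;*
3. *if $F$ is real analytic, then either $|z_n|\to\infty$ or all $z_n^u$ converge to one point of $\mathcal L$.*

*For every $c$, these conclusions also hold almost surely on the event that, for some $B$, infinitely many times are $B$-regular.*

**PROOF.** Let $\mathcal E$ be the event that the three conclusions hold. We show that for every $B$ there are $g_*>0$ and $C$ such that
$$\mathbb P(\mathcal E|\mathcal F_m)\ge1-C\sum_{n\ge m}g_n^2\quad\text{if $m$ is $B$-regular and $g_m\le g_*$.}\tag{12}$$
The first assertion is the case $m=0$, since $\Delta_0=0$. (If $g_0>g_*$, it is trivial for large $C$.) The second follows from Lévy's law, applied for each integer $B$.

We may assume $a<1$. Define $\eta\in(0,1/10)$ by $(1-a)/a=1/2-5\eta$. From $\gamma_n\le Cn^{-a}$ we get
$$(1+t_n)^2\le Cg_n^{-1+10\eta}.\tag{13}$$
Put $M=B+3$ and $R=25M$, and take $K$ and $S$ for this $M$. Constants may now depend on $B$. Whenever a constant times a positive power of $g_m$ has to be small, we decrease $g_*$.

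*Step 1: stopping.* Let $\sigma$ be the first $n\ge m$ at which one of the inequalities
$$F(z_n)\le B+2,\qquad s_n^2\le R(1+t_n),\qquad\Delta_n\le g_n^{1-\eta}s_n\tag{14}$$
fails. Then $\sigma>m$. For $m\le n<\sigma$, (13) gives $g_ns_n^4\le Cg_n^{10\eta}$. By (6), (7) and Lemma 1,
$$G_{n+1}\le Cs_n,\qquad|z_{n+1}-z_n|+|\varepsilon_{n+1}|\le Cg_n^{1-\eta}s_n\le1,\qquad|\xi_n|\le Cg_n^{1-\eta}s_n^3.\tag{15}$$
It follows that $F(z_{n+1})\le F(z_n)+1$. Thus $z_n\in S$ for all finite $n\in[m,\sigma]$.

*Step 2: following the flow.* Fix $i\ge m$ and condition on $\mathcal F_i$, on the event $i<\sigma$. For $n\ge i$ with $t_n-t_i\le1/(4K)$, put $y_n=\Phi_{t_n-t_i}z_i$ and $\delta_n=z_n-y_n$. Let $\sigma_i$ be the minimum of $\sigma$ and the first such $n$ with $|\delta_n|>1$.

Before $\sigma_i$, both the iterates and the flow stay within a constant distance of $z_i$. Hence (6) and (7) give
$$|y_{n+1}-y_n|\le Cg_ns_i,\qquad|y_{n+1}-y_n+g_n\nabla F(y_n)|\le Cg_n^2s_i^3.$$
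Together with (5) and (15), this shows that $|\delta_{n+1}-\delta_n|\le Cg_n^{1-\eta}s_i$ and
$$\delta_{n+1}-\delta_n=-g_n(\nabla F(z_n)-\nabla F(y_n))+\varepsilon_{n+1}+g_n\xi_n',\qquad|\xi_n'|\le Cg_n^{1-\eta}s_i^3.$$
Expand the square, and use (9), $2\langle\delta_n,\xi_n'\rangle\le|\delta_n|^2+|\xi_n'|^2$ and $g_ns_i^4\le C$. We obtain
$$|\delta_{n+1}|^2\le(1+3Kg_n)|\delta_n|^2+2\langle\delta_n,\varepsilon_{n+1}\rangle+Cg_n^{2-2\eta}s_i^2.$$

For $h\le1/(4K)$, let $Z$ be the maximum of $|\delta_n|$ over $i\le n\le\sigma_i$ with $t_n-t_i\le h$. This variable is bounded. Let $Z'$ be the corresponding maximum of $|\sum_{k=i}^{n-1}\langle\delta_k,\varepsilon_{k+1}\rangle|$, and put $V=s_i^2g_i^{1-2\eta}h$. Summation gives $Z^2\le\frac34Z^2+2Z'+CV$. Burkholder's inequality and (15) give $\|Z'\|_p\le C\sqrt V\|Z\|_{2p}$. Consequently $\|Z^2\|_p\le CV$. Taking $p=3/\eta$, we get
$$\mathbb P\big(Z^2>\tfrac12g_i^{-\eta}V\,\big|\,\mathcal F_i\big)\le Cg_i^3.$$

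We exclude these events for all $i\in[m,\sigma)$ and all $h=2^{-l}/(4K)\ge g_i$, $l=0,1,\dots$. There are at most $1/g_i$ such values of $h$. We also exclude the events $Y_{m,n}>g_n^{-\eta/2}$, which are independent of $\mathcal F_m$ and have probability at most $Cg_n^2$ by Lemma 1. The total excluded conditional probability is at most $C\sum_{n\ge m}g_n^2$. The rest of the proof is deterministic.

Put $\nu_i=s_i^2g_i^{1-3\eta}$. By (13) and (14), for $m\le i<\sigma$,
$$\nu_i\le\frac{Cg_i^{7\eta}}{1+t_i}\le\frac{Cg_m^\eta}{(1+t_i)^{1+12\eta}}<1.\tag{16}$$
Choosing the smallest admissible $h\ge t_n-t_i$ gives
$$|z_n-\Phi_{t_n-t_i}z_i|^2\le\nu_i(t_n-t_i)\tag{17}$$
for $i<n\le\sigma_i$. The right side is less than one, so $|\delta_n|>1$ does not occur up to $\sigma$. Thus (17) holds whenever $m\le i<n\le\sigma$ and $t_n-t_i\le1/(4K)$.

*Step 3: descent over windows.* Let $T=1/(16K)$ and $n_0=m$. Let $n_{k+1}$ be the first index with $\ell_k:=t_{n_{k+1}}-t_{n_k}\ge T$, so that $\ell_k\le2T$. Put $v_0=z_m$. As long as $n_k\le\sigma$, define $v_{k+1}=\Phi_{\ell_k}z_{n_k}\in S$ and $d_k=|z_{n_k}-v_k|^2/\ell_k$. By (10),
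$$F(v_{k+1})+\frac{|v_{k+1}-v_k|^2}{4\ell_k}+\frac{\ell_k}4|\nabla F(v_{k+1})|^2\le F(v_k)+d_k.\tag{18}$$
Here $d_0=0$, and $d_k\le2\nu_{n_{k-1}}$ by (17). Since $t_{n_k}\ge kT$, (16) gives $\sum d_k\le Cg_m^\eta\le1/2$. Therefore
$$F(v_k)\le B+\tfrac12,\qquad\sum_k\Big(\frac{|v_{k+1}-v_k|^2}{\ell_k}+\ell_k|\nabla F(v_{k+1})|^2\Big)\le4M.\tag{19}$$

*Step 4: the process is never stopped.* Take a finite $n\in(m,\sigma]$, with $n_k\le n<n_{k+1}$. We verify the three inequalities (14) at $n$, starting from the last.

By (15), $s_i\le(n-i+1)s_n$ for $m\le i\le n$. Hence (4) and the regularity of $m$ give
$$\Delta_n\le Cg_ns_nY_{m,n}\le Cg_n^{1-\eta/2}s_n\le g_n^{1-\eta}s_n.$$

By (19) and Cauchy–Schwarz, $|v_k-z_m|\le2\sqrt{Mt_n}$. Two applications of (17) and the bound on the displacement of the flow give $|z_n-v_k|\le2+\sqrt M$. So
$$s_n\le\sqrt{B(1+t_n)}+2\sqrt{Mt_n}+2+\sqrt M\le\sqrt{R(1+t_n)}.$$

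Finally, let $k'=\max(k-1,0)$, $k''=\max(k-2,0)$ and $g=g_{n_{k''}}$. We apply Lemma 3 with
$$l=n_{k'},\qquad v=v_{k'},\qquad h=\frac1{1+t_n},\qquad\nu=\max_{n_{k''}\le i<n}\nu_i.$$
We have $t_n-t_l\le4T$. If $k'=0$ then $v=z_l$. Otherwise $t_n-t_l\ge T$ and $|z_l-v|^2\le2T\nu$. Since $t_n-t_{n_{k''}}\le1$, (13) gives $g_l/h\le C\sqrt{g_l}\le1/4$, and (16) gives $\nu\le Cg^{7\eta}h$. The lemma yields
$$F(z_n)\le B+\tfrac12+Cg^{7\eta/2}\le B+1,\qquad|\nabla F(z_n)|^2\le C|\nabla F(v_{k'})|^2+Cg^{7\eta}.\tag{20}$$
Thus (14) holds at $n$, and so $\sigma=\infty$.

*Step 5: limits.* By (18), $F(v_k)$ has a finite limit $F_\infty$. By (19) and (20), $\nabla F(v_k)\to0$ and $\nabla F(z_n)\to0$.

Inequality (11) with $v=z$ bounds the displacement of the flow during window $k$ by $C|\nabla F(z_{n_k})|$. Together with (17), this gives $z_n-v_k\to0$, uniformly over $n_k\le n<n_{k+1}$. Applying (8) at both points shows that $F(z_n)\to F_\infty$.

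Since $s_n^2\Delta_n\le g_n^{1-\eta}s_n^3\to0$, (6) and (7) transfer the limits to every $z_n^u$. This proves conclusion 1. Conclusion 2 follows from (19), because for every $j<k$,
$$|v_k-v_j|^2\le t_{n_k}\sum_{i\ge j}|v_{i+1}-v_i|^2/\ell_i.$$

*Step 6: analytic losses.* If $|z_n|\not\to\infty$, then $v_k$ has an accumulation point $z^*\in\mathcal L$, and $F(z^*)=F_\infty$. The Łojasiewicz inequality [15] provides $r>0$ and $\vartheta\in(0,1)$ such that
$$|F(z)-F_\infty|^\vartheta\le C|\nabla F(z)|\qquad(|z-z^*|\le2r).$$
In this step constants may depend on $z^*$. Define $\chi>0$ by $1+\chi=(1-3\eta)/(1-10\eta)$. We may increase $\vartheta<1$ so that $\vartheta(1+2\chi)\ge1+\chi$.

Consider a large $k$ with $|v_k-z^*|\le r$. Then $v_{k+1}$ and $z_{n_{k-1}}$ are within $2r$ of $z^*$. So (13) gives $d_k\le Cg_{n_{k-1}}^{1-3\eta}\le C_1k^{-2-2\chi}$. Put
$$E_k=F(v_k)-F_\infty+(C_1+1)\sum_{j\ge k}j^{-2-2\chi},\qquad D_k=|v_{k+1}-v_k|+|\nabla F(v_{k+1})|+k^{-1-\chi}.$$
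By (18), $E_k-E_{k+1}\ge D_k^2/C$. As $\nabla F$ is Lipschitz on the ball, both $|E_k|^\vartheta$ and $|E_{k+1}|^\vartheta$ are at most $CD_k$. With $\psi(x)=\int_0^x|y|^{-\vartheta}dy$, we conclude that
$$|v_{k+1}-v_k|\le D_k\le C\big(\psi(E_k)-\psi(E_{k+1})\big).$$
Now $\psi(E_k)\to0$. Starting from a sufficiently late $v_k$ within $r/2$ of $z^*$, the sequence therefore never leaves the ball of radius $r$, and it has finite length. Hence $v_k$, $z_n$ and all $z_n^u$ tend to $z^*$. This proves (12). □

## 4. ONLINE MATRIX FACTORIZATION

In this section we check the assumptions for the rating predictor of [1]. The data is $X=(u,i,r)$ with $|r|\le\bar r$, and there are finitely many items. The active user suffers the loss $e^2/2$, where
$$e=b_u+b_i+U_u^TV_i-r.$$
The pair $(U_u,b_u)$ is private, and the pairs $(V_i,b_i)$ form the common part.

**The loss.** More generally, let each loss be a sum of a bounded number of terms $\frac12(P(z)-r)^2$ with bounded $r$. Let $P$ range over finitely many polynomials of degree at most two, each occurring with positive probability. This also covers negative items sampled from a fixed distribution.

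If $F(z)\le M$, then every $P(z)$, and so every residual $e=P(z)-r$, is bounded in terms of $M$. The gradient of a term is $e\nabla P$ and its Hessian is $\nabla P\nabla P^T+e\nabla^2P$. This gives (6) and (7). Condition (8) follows from
$$\tfrac12(P(y)-r)^2\ge\tfrac12e^2+e(P(y)-P(z))\ge\tfrac12e^2+e\langle\nabla P(z),y-z\rangle-C|e||y-z|^2.$$
Thus Assumption 4 holds. Since $F$ is a polynomial, conclusion 3 of Theorem 2 applies too.

**The protocol.** In Algorithm 3 of [1], with a fixed set of users, the active user sends the rated item to $k\ge1$ uniformly chosen peers. They keep weight $\beta\in[0,1)$ on their own copy. Suppose that the $N_i\ge1$ raters of item $i$ rate it equally often. This is the case when pairs are drawn uniformly from an arbitrary set of observed entries.

Repeated messages from one rater produce a positive column. By symmetry, $\pi_j$ is uniform on the raters for each coordinate $j$ of item $i$. Given $X_1=(u,i,r)$, the mean of $(\pi_j^TW_{1,j})_u$ is
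$$\alpha_j=\frac1{N_i}+\frac{(1-\beta)k}{N-1}\Big(1-\frac1{N_i}\Big).$$
This does not depend on $u$ or $r$, so Assumption 1 holds. If $k=N-1$ and $\beta=0$, it holds with $\alpha_j=1$ for any sampling probabilities. That case is centralized SGD.

In two settings the exceptional probability in Theorem 2 disappears.

**THEOREM 3.** *Consider the rating predictor under Assumptions 1 and 2, with $\bar\gamma_n=O(n^{-a})$ and $a>2/3$. Suppose that either*

*(i) the biases are omitted, and all coordinates of an item vector are mixed by the same matrix; or*

*(ii) all matrices $W_{n,j}$ are doubly stochastic.*

*For all sufficiently small $c$, the conclusions of Theorem 2 hold almost surely. In case (i) it suffices that $\gamma_1A_0+\bar r^2\sum_{n\ge1}\gamma_n^2\le1$, where $A_0$ is the largest squared norm of an initial latent vector.*

**PROOF.** Let $e_n$ be the residual at step $n$. We first show that on every run
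$$\max_u|z_n^u|^2+\sum_{k\le n}\gamma_ke_k^2\le C(1+t_n).\tag{21}$$
We use $g_nt_n\le\sum_k\gamma_k^2$ and
$$-e^2-2er\le\min(\bar r^2,\;2\bar r^2-e^2/2).\tag{22}$$

In case (i), assume that all stored vectors have squared norm at most $A_0+\bar r^2t_n$, which is at most $1/g_n$. The next gradient step changes $|U|^2$ by
$$-2g_ne(e+r)+g_n^2e^2|V|^2\le g_n(-e^2-2er).$$
The same bound holds for $|V|^2$. Mixing does not increase the largest norm, so the first bound in (22) continues the induction. Summing the second bound over the updates of the user vectors completes (21).

In case (ii), let $\Psi_n$ be the sum of the squared norms of all stored vectors, plus twice the sum of all squared stored biases. Mixing does not increase it. A gradient step changes it by
$$-4g_ne(e+r)+g_n^2e^2(|U|^2+|V|^2+4)\le2g_n(-e^2-2er),$$
provided that $g_n(\Psi_n+4)\le2$. For small $c$, induction gives this condition together with $\Psi_n\le\Psi_0+2\bar r^2t_n$. Again (22) yields (21).

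It remains to find infinitely many regular times. We have $G_k\le C|e_k|\max_u(1+|z_{k-1}^u|)$ and $|e_k|\le C(1+t_{k-1})$. By (13) and (21), $\gamma_kG_k\le C\gamma_k^{1/4}$. Then (4) gives $\Delta_n\le Cg_n^{1/4}Y_{0,n}$, so $\sum\mathbb E\Delta_n^8<\infty$.

Hence $\Delta_n$ and $|z_{n+1}-z_n|$ are almost surely bounded. With $C'$ denoting finite random constants, $1+|z_{k-1}^u|\le C'(n-k+2)s_n$ for $k\le n$. A second use of (4) gives
$$\Delta_n\le C'g_ns_nY_n',\qquad Y_n'=\sum_{k=1}^n\rho_{k,n}|e_k|.$$

Let $H_n=\mathbb E[e_{n+1}^2|\mathcal F_n]$. Since $\rho_{k,n}$ is independent of $e_k$ and $g_n\le\gamma_k$, Lemma 1 and (21) imply
$$\sum_{n<l}g_n\,\mathbb E[H_n+Y_n']\le C\sum_{k\le l}\gamma_k(1+\mathbb Ee_k^2)\le C(1+t_l).$$
By Fatou's lemma, $H_n+Y_n'$ is almost surely bounded along some subsequence. Along it, $\Delta_n\le C'g_ns_n$. The predictions of $z_n^u$ and $z_n$ differ by at most $Cs_n\Delta_n$, so $F(z_n)\le H_n+Cs_n^2\Delta_n^2$ is bounded along it as well. Also $s_n^2\le C(1+t_n)$ by (21). These times are $B$-regular for some $B$, and Theorem 2 applies. □

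## 5. SHARPNESS

In this section we show that escape to infinity does occur, and that it forces the exponent $2/3$. The examples use exact averaging, $W_{n,j}=\mathbf 1\mathbf 1^T/N$. They satisfy our Assumptions 1, 2 and 4, as well as Assumptions 1 and 2 of [1].

**THEOREM 4.** *For every $N\ge2$ there is a rank-one factor model with $N$ users, bounded ratings and a fixed starting point, with the following properties. Under Assumption 2, for all sufficiently small $c$, every run satisfies*
$$|z_n|^2\ge t_n^{(N-1)/(N+1)}/C.$$
*For $N=2$, the distance from $z_n$ to $\mathcal L$ tends to infinity. If $\bar\gamma_n=n^{-a}$ with $1/2<a<2/3$, and $N$ is large enough in terms of $a$, then $\limsup_n|\nabla F(z_n)|=\infty$ almost surely.*

**PROOF.** The users have factors $x_1,\dots,x_N$, and items $0,1,\dots,N$ have factors $\zeta,y_1,\dots,y_N$. All users are active at every step. User $k$ gives rating $1$ to item $k$ and, if $k\ge2$, rating $0$ to item $k-1$. User $1$ gives item $0$ the rating $r_n=\pm\kappa$, with independent fair signs.

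Divide the user factors by $N^{1/4}$ and multiply the item factors by $N^{1/4}$. The algorithm becomes centralized SGD with rates $\gamma_n/\sqrt N$, and we absorb $1/\sqrt N$ into $c$. Write $w=(x,y)$, $p_k=x_ky_k$, and $q_k=x_{k+1}y_k$ for $1\le k<N$. Then
$$F=H(w)+\tfrac12x_1^2\zeta^2+\tfrac12\kappa^2,\qquad H=\tfrac12\sum_k(p_k-1)^2+\tfrac12\sum_kq_k^2.$$

*Geometry.* Let $c_k=1-2(k-1)/(N-1)$, and define
$$\Psi=\sum_kc_k(x_k^2-y_k^2),\qquad\Theta=\sum_k(x_k^2-y_k^2).$$
With $q_0=q_N=0$, we have $x_k\partial_{x_k}H=(p_k-1)p_k+q_{k-1}^2$ and $y_k\partial_{y_k}H=(p_k-1)p_k+q_k^2$. Hence
$$\langle\nabla\Theta,\nabla H\rangle=0,\qquad-\langle\nabla\Psi,\nabla H\rangle=J:=\frac4{N-1}\sum_kq_k^2.\tag{23}$$

Fix a small $\delta>0$, depending on $N$. On $\{H\le2\delta\}$ all $|p_k-1|$ and $|q_k|$ are at most $2\sqrt\delta$. Thus $|x_{k+1}|\le4\sqrt\delta|x_k|$ and $|y_k|\le4\sqrt\delta|y_{k+1}|$. Also $x_1y_N\prod_{k=1}^{N-1}q_k=\prod_{k=1}^Np_k$. For small $\delta$, on this set,
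$$|w|^2\ge4,\qquad x_1^2\ge\tfrac23|x|^2,\qquad y_N^2\ge\tfrac23|y|^2,\qquad\tfrac34|w|^2\le\Psi\le|w|^2,\tag{24}$$
$$|w|^{-4/(N-1)}/C\le J\le1,\qquad H\le C|w||\nabla H|.\tag{25}$$
The lower bound on $J$ is the inequality of arithmetic and geometric means. For the last inequality, (23) bounds $\sum q_k^2$ by $C|w||\nabla H|$. The formula for $x_k\partial_{x_k}H$ then bounds $|p_k-1|$ in the same way.

*An invariant region.* Start from $\zeta=0$ and $x_k=1/y_k=L^{N+1-2k}$. Then $\Theta=0$, and $H\le\delta$ for large $L$. Choose $\kappa$ small in terms of $N$ and $\delta$, and then choose $c$ small. We prove by induction that at every time $n$,
$$H\le2\delta,\qquad|x_1\zeta|\le2\kappa,\qquad\min(x_1^2,y_N^2)\ge|w|^2/4,\qquad|w|^2\le4(|w_0|^2+t_n).\tag{26}$$
Assume (26) up to time $n$. Write $g=g_n$ and use primes for time $n+1$. The quantity $g|w|^2\le4(\gamma_1|w_0|^2+\sum\gamma_k^2)$ is as small as we wish. The stochastic gradient has norm at most $C|w|$, and the Hessian of $H$ has norm at most $C|w|^2$ along the step.

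The noisy residual $e=x_1\zeta-r_{n+1}$ perturbs the gradient in $w$ by a vector of norm $|e\zeta|\le12\kappa^2/|w|$. Taylor's formula and (25) give
$$H'\le H-\tfrac g2|\nabla H|^2+\tfrac g2|e\zeta|^2\le H-\frac g{|w|^2}\Big(\frac{H^2}C-C\kappa^4\Big).$$
So $H$ decreases if $H\ge\delta$, and otherwise increases by less than $\delta$. Thus $H'\le2\delta$.

Next, $x_1\zeta'=(1-gx_1^2)x_1\zeta+gx_1^2r_{n+1}$ and $x_1^2\ge1$. Therefore $|x_1\zeta'|\le2\kappa(1-g/2)$. Also
$$|x_1'/x_1-1|=g\,|(p_1-1)p_1+ex_1\zeta|/x_1^2\le g/2.\tag{27}$$
Hence $|x_1'\zeta'|\le2\kappa$ and $\zeta'^2\le4\kappa^2\le|w'|^2/8$.

Put $P_k=\Psi(w_k)-\zeta_k^2$ and $Q_k=\Theta(w_k)-\zeta_k^2$. By (24), $|w_k|^2/2\le P_k\le|w_k|^2$ for $k\le n+1$. The noisy rating does not change $x_1^2-\zeta^2$ to first order. So (23) gives, for $k\le n$,
$$P_{k+1}=P_k+g_kJ(w_k)+O(g_k^2P_k),\qquad Q_{k+1}=Q_k+O(g_k^2P_k).\tag{28}$$
Since $\sum g_k^2$ is small, we get $P_k\le2P_{n+1}$ for $k\le n$, and $P_{n+1}\le2(P_0+t_{n+1})$. The latter is the fourth inequality of (26). The former gives $|Q_{n+1}|\le|w'|^2/8$, and so $|\Theta(w')|\le|w'|^2/4$. Thus $|x'|^2$ and $|y'|^2$ are at least $\frac38|w'|^2$, and (24) gives the third inequality.

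*Growth.* By (25) and (28),
$$P_n\ge\tfrac12\sum_{k<n}g_kJ(w_k)\ge t_nP_n^{-2/(N-1)}/C.$$
Consequently, at time $n$,
$$\min(x_1^2,y_N^2)\ge t_n^{(N-1)/(N+1)}/C.\tag{29}$$
At a stationary point, $\partial_\zeta F=x_1^2\zeta=0$. Hence $\nabla H=0$, and all $q_k$ vanish by (23). For $N=2$ this means $y_1=0$ or $x_2=0$. In the first case $x_1=-\partial_{y_1}H=0$, and in the second $y_2=-\partial_{x_2}H=0$. By (29), the distance from $\mathcal L$ tends to infinity.

*The gradient.* Let $\bar\gamma_n=n^{-a}$ with $a<2/3$, and take $N$ with $2(1-a)\frac{N-1}{N+1}>a$. Write $\Lambda=x_{1,n}^2$. By (29), $g_n\Lambda^2\to\infty$, uniformly over the runs.

Consider the next $l=\lceil1/(g_n\Lambda)\rceil$ steps. For large $n$ we have $l\le2/(g_n\Lambda)\le n$. During these steps $g_k\in[g_n/2,g_n]$ and, by (27), $x_{1,k}^2\in[\Lambda/2,2\Lambda]$. We have
$$\zeta_{n+l}-\zeta_n=-\sum_{k=n}^{n+l-1}g_kx_{1,k}^2\zeta_k+\Xi,\qquad\Xi=\sum_{k=n}^{n+l-1}g_kx_{1,k}r_{k+1}.$$
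Let $E_A$ be the event that $|\partial_\zeta F(z_k)|=|x_{1,k}^2\zeta_k|\le A$ for all $k$. On $E_A$ the identity above gives $|\Xi|\le6A/\Lambda$.

On the other hand, $\Xi$ is a sum of $l$ martingale differences, each of size comparable to $g_n\sqrt\Lambda$. Hence $\mathbb E[\Xi^2|\mathcal F_n]\ge g_n/C$ and, by Burkholder's inequality, $\mathbb E[\Xi^4|\mathcal F_n]\le Cg_n^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(|\Xi|\ge\sqrt{g_n}/C\,\big|\,\mathcal F_n\big)\ge1/C.$$
Since $\sqrt{g_n}\Lambda\to\infty$, we have $\mathbb P(E_A|\mathcal F_n)\le1-1/C$ for all large $n$. By Lévy's law, $\mathbb P(E_A)=0$ for every $A$. □

## 6. CONCLUSIONS

We proved that the peer-to-peer algorithm of [1] reaches consensus and drives the gradient to zero even when its parameters are unbounded. The result covers unregularized matrix factorization and protocols that send only the rated item. For this class of losses, the critical exponent of the learning rate is $2/3$.

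Some questions remain open. We have not settled the endpoint $a=2/3$, or whether the loss alone converges for smaller exponents. For the model with biases and one-way communication, our guarantee holds with probability $1-O(c^2)$, and we do not know whether it holds almost surely. Protocols that violate (3) need not follow a gradient field and would require different methods.

## 7. REFERENCES

[1] A. N. Bán, L. Kocsis, and R. Pálovics. Peer-to-peer online collaborative filtering. MTA SZTAKI.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.

[3] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3):627–642, 2000.

[4] P. Bianchi, G. Fort, and W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Trans. Inf. Theory*, 59:7405–7418, 2013.

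[5] P. Bianchi and J. Jakubowicz. Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization. *IEEE Trans. Autom. Control*, 58(2):391–405, 2013.

[6] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1):207–239, 2019.

[7] S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

[8] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

[9] A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

[10] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32(4):1149–1165, 2011.

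[11] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] M. Hong, S. Zeng, J. Zhang, and H. Sun. On the divergence of decentralized non-convex optimization. arXiv:2006.11662.

[13] C. Jin, S. M. Kakade, and P. Netrapalli. Provable efficient online matrix completion via non-convex stochastic gradient descent. arXiv:1605.08370.

[14] Y. Lei, T. Hu, G. Li, and K. Tang. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. arXiv:1902.00908.

[15] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, 1963.

[16] L. Luo, X. Cui, T. Jia, and C. Chen. Decentralized stochastic nonconvex optimization under the $(L_0,L_1)$-smoothness. arXiv:2509.08726.

[17] G. Morral, P. Bianchi, and G. Fort. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956.

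[18] M. Muratori and G. Savaré. Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties. *J. Funct. Anal.*, 278(4), 2020.

[19] G. M. Nguegnang, B. Bah, H. Rauhut, and U. Terstiege. Convergence of stochastic gradient descent for learning linear neural networks. arXiv:2610.28561, 2026.

[20] V. Patel, S. Zhang, and B. Tian. Global convergence and stability of stochastic gradient descent. arXiv:2110.01663.

[21] J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex case: A time window-based analysis. arXiv preprint, 2024.

[22] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[23] B. Swenson, R. Murray, H. V. Poor, and S. Kar. Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima. arXiv:2003.02818.
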